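# The Value of a Trust Region in Offline Bandits: Minimax Rates Below the PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds for offline bandits evaluate all policies within relative entropy $k$ of a prior to accuracy $\sqrt{k/(t\varepsilon)}$, where $t$ is the length of the log and $\varepsilon$ is a lower bound on the logging probabilities. In this paper, we ask how accurately one can estimate the *best* expected reward in that region. We determine the minimax accuracy up to universal constants for every prior, every $k\ge1$ and every sample size, allowing adaptive logging. For the uniform prior on $K$ actions and $k\le\ln K\le t\varepsilon$, it is $k/\sqrt{t\varepsilon\ln K}$. With uniform logging and fixed $k$, consistent estimation is possible exactly when $t\ge K^{1-o(1)}$, so most actions need never be played. For this prior, we also show that a single Gibbs policy, whose parameter does not depend on $k$, matches the value of each region at the same rate.

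## I. Introduction

In a multi-armed bandit problem, an agent repeatedly picks one of $K$ actions and sees the reward of that action only. In the *offline* version, the agent holds a log of $t$ rounds, collected by policies that may have adapted to earlier rewards. From this log it must judge the expected reward $\mathcal R(\pi)$ of other policies $\pi$.

PAC-Bayes theory gives guarantees that hold for many policies at once [2]–[4]. Suppose that every action had probability at least $\varepsilon$ in every round, and write $m=t\varepsilon$. At constant confidence, the Bernstein PAC-Bayes bound controls the importance sampling error of all policies within relative entropy $k\ge1$ of a prior $\mu$ by a multiple of
$$\frac k\lambda+\frac\lambda m,\qquad 0<\lambda\le m. \tag{1}$$
Balancing the two terms gives $\sqrt{k/m}$. Gouverneur, Oechtering and Skoglund [1] study how to strike this balance when the relative entropy depends on the data. The sharper analysis of logarithmic smoothing [7], [8] leads to the same trade-off.

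These bounds motivate trust region methods [5], [6]. Before running such a method, one would like to know how much the region has to offer, namely
$$V_k=\max\{\mathcal R(\pi): D_{\rm KL}(\pi\|\mu)\le k\}.$$
The bound (1) locates $V_k$ to within $\sqrt{k/m}$ and is uninformative when $m<k$. Is this the best possible?

In this work, we answer the question for every prior (Theorem 2). For the uniform prior and $1\le k\le \ln K$, the minimax accuracy is of order
$$\frac{k}{\sqrt{m\ln K}}\ \text{ if } m\ge\ln K,\qquad \min\Big\{1,\ \frac{k\ln(e\ln K/m)}{\ln K}\Big\}\ \text{ if } m\le \ln K. \tag{2}$$
The reason is that the second term of (1) can be removed for all $\lambda$ below a threshold set by the entropy of the prior. The same effect improves the guarantee for policy learning from $\sqrt{k/m}$ to (2), provided that the learned policy may leave the region. We prove that this proviso is necessary (Theorem 3).

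The closest earlier work is the following.

- Kong, Valiant and Brunskill [10] estimate the unconstrained optimal value of a linear contextual bandit from a number of samples sublinear in the dimension.
- Vinayak et al. [11] estimate a population of Bernoulli means in Wasserstein distance, and also obtain a factor $1/\sqrt{m\ln K}$. This does not control $V_k$. Raising one of $K$ equal means by $1/2$ moves the population by $1/(2K)$, but moves $V_k$ by at least $k/(2\ln K)$.
- Ji et al. [9] study policy learning for the regularized objective, in which the learner pays for its own relative entropy.

Our estimator inserts the logarithmic smoothing of Sakhi et al. [7] into the standard dual formula for $V_k$ [5], [17]. Its analysis is a truncated second moment argument, as in the high-temperature phase of the random energy model [14]. Our lower bound for estimation uses the moment matching method of [12], [13].

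The remaining sections are arranged in this way:

- Section II fixes the notation and defines the minimax problem.
- Section III constructs the estimator, proves the minimax rate and treats policy learning.
- Section IV concludes.

## II. Preliminaries

### A. General Notation

For a distribution $\pi$ and a function $f$ on the action set, we write $\pi(f)=\sum_a\pi(a)f(a)$. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ denote comparisons up to such constants. We write $x_+=\max\{x,0\}$.

### B. Offline Multi-Armed Bandits

The action set is $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. In round $n$, an action $A_n$ is drawn from a logging policy $\pi_n$. This policy may depend on the past and satisfies $\pi_n(a)\ge\varepsilon$ for all $a$. Given the past and $A_n$, the reward $R_n\in[0,1]$ has mean $\bar r(A_n)$. The log records $(A_n,R_n,\pi_n(A_n))$ for $n\le t$. We set $\mathcal R(\pi)=\pi(\bar r)$ and $m=t\varepsilon$.

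The importance sampling estimate is $\hat r^{\rm IS}(a)=\frac1t\sum_nY_n(a)$, where $Y_n(a)=\mathbb 1\{A_n=a\}R_n/\pi_n(a)\in[0,1/\varepsilon]$. With $\mathbb E_{n-1}$ denoting expectation given the past,
$$\mathbb E_{n-1}Y_n(a)=\bar r(a),\qquad \mathbb E_{n-1}Y_n(a)^2\le \frac{\bar r(a)}\varepsilon,\qquad Y_n(a)Y_n(a')=0\ \ (a\neq a'). \tag{3}$$

### C. Trust Regions and Minimax Accuracy

Fix a radius $k\ge1$ and a prior with $\mu(1)\ge\dots\ge\mu(K)>0$. Let $\Pi_k=\{\pi:D_{\rm KL}(\pi\|\mu)\le k\}$. For $v\in\mathbb R^K$, let $V(v)=\max_{\pi\in\Pi_k}\pi(v)$, so that $V_k=V(\bar r)$.

**Definition 1 (Minimax accuracy).** The quantity $\delta^\star=\delta^\star(\mu,k,t,\varepsilon)$ is the infimum of all $\delta$ for which some estimator satisfies $\mathbb P(|\widehat V-V_k|>\delta)\le1/4$ for all reward distributions and all logging policies as above.

The confidence level can be raised in the usual way. Split the log into $\lceil8\ln(1/\beta)\rceil$ consecutive segments of equal length and take the median of their estimates. Given its past, each segment is again a log of the above type. By the Hoeffding–Azuma inequality, the median has the accuracy of one segment with probability at least $1-\beta$.

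Our rates involve the function $\Lambda:(0,\infty)\to(0,\infty)$ defined by
$$\Lambda(s)\,\ln\big(1+\Lambda(s)/m\big)=s .$$
Since $\ln(1+x)$ increases and $\ln(1+x)/x$ decreases from $1$,
$$\Lambda(s)\ge\sqrt{ms},\qquad \sqrt x\,\Lambda(s)\le\Lambda(xs)\le x\Lambda(s)\quad(x\ge1). \tag{4}$$
Moreover, $\Lambda(s)\asymp\sqrt{ms}$ for $s\le m$, and $\Lambda(s)\asymp s/\ln(es/m)$ for $s\ge m$.

## III. Bounds on the Trust Region Value

### A. Duality and Concentration

We rely on two classical results.

**Lemma 1 (Donsker–Varadhan [15]).** For every policy $\pi$ and function $f$, we have $\pi(f)\le D_{\rm KL}(\pi\|\mu)+\ln\mu(e^f)$. Equality holds for the Gibbs policy $\mu_f\propto\mu e^f$.

Taking $f=x\mathbb 1_E$ with $x>0$ gives
$$\mu(E)\le e^{-x}\quad\Longrightarrow\quad \pi(E)\le\frac{D_{\rm KL}(\pi\|\mu)+\ln2}{x}. \tag{5}$$

**Lemma 2 (Freedman [16]).** Let $M$ be a sum of martingale differences bounded in absolute value by $b$, with total conditional variance at most $\sigma^2$. Then $\mathbb P(|M|\ge x)\le2\exp\big(-x^2/(2\sigma^2+2bx/3)\big)$.

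By (3), it follows that
$$\mathbb P\big(|\hat r^{\rm IS}(a)-\bar r(a)|\ge x\big)\le2e^{-3mx^2/8},\qquad 0<x\le1. \tag{6}$$

Define the dual function
$$F_\lambda(v)=\frac{k+\ln\mu(e^{\lambda v})}{\lambda}.$$
Lemma 1 gives $F_\lambda(v)\ge V(v)$ for every $\lambda>0$. A harmonic grid of parameters nearly attains equality.

**Lemma 3 (Duality on a grid).** For all $v$ and $\lambda_\star>0$, there is $\lambda\in\{\lambda_\star/j:j=1,2,\dots\}$ such that $\mu_{\lambda v}\in\Pi_k$ and $F_\lambda(v)\le V(v)+k/\lambda_\star$.

*Proof:* Let $j$ be the smallest integer for which $\lambda=\lambda_\star/j$ satisfies $\mu_{\lambda v}\in\Pi_k$. If $j=1$, the equality case of Lemma 1 gives $F_\lambda(v)\le\mu_{\lambda v}(v)+k/\lambda_\star$, as required.

Otherwise, by continuity, some $\lambda'\in[\lambda_\star/j,\lambda_\star/(j-1)]$ has $D_{\rm KL}(\mu_{\lambda'v}\|\mu)=k$, and hence $F_{\lambda'}(v)=V(v)$. The map $\lambda\mapsto\lambda^{-1}\ln\mu(e^{\lambda v})$ is nondecreasing, so
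$$F_\lambda(v)\le F_{\lambda'}(v)+k(1/\lambda-1/\lambda')\le V(v)+k/\lambda_\star.\qquad\blacksquare$$

### B. An Estimator for Flat Priors

Throughout this subsection, we fix $h>0$ and $\mathcal T\subseteq\mathcal A$, put $\gamma=h/30$ and $\lambda_\star=\Lambda(\gamma)$, and assume
$$\mu(a)\le e^{-h}\ \text{ for } a\in\mathcal T,\qquad \varepsilon\le e^{-h},\qquad \lambda_\star\ge1. \tag{7}$$
We also fix a deterministic $v\in\mathbb R^K$ that equals $\bar r$ on $\mathcal T$ and is treated as known outside $\mathcal T$.

The main case is $\mathcal T=\mathcal A$ and $h=\ln(1/\mu(1))$. There $v=\bar r$, and $\varepsilon\le1/K\le e^{-h}$ holds automatically. General $\mathcal T$ will be needed for Theorem 2.

For $a\in\mathcal T$, the logarithmically smoothed estimate [7] is
$$\hat r_\lambda(a)=\frac1\lambda\sum_{n=1}^t\ln\Big(1+\frac{\lambda Y_n(a)}t\Big).$$
For $a\notin\mathcal T$, we set $\hat r_\lambda(a)=v(a)$. The vector $\hat r_\lambda$ is nonincreasing in $\lambda$, and its limit $\hat r_0$ equals $\hat r^{\rm IS}$ on $\mathcal T$. Our estimator is
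$$\widehat V=\inf\big\{F_\lambda(\hat r_\lambda):\ \lambda=\lambda_\star/j,\ j=1,2,\dots\big\}. \tag{8}$$

Smoothing biases each action downward, by up to order $\lambda/m$. However, the multiplicative errors
$$\xi(a)=e^{\lambda(\hat r_\lambda(a)-v(a))}$$
have mean close to one, and they average out across actions. The next lemma makes this precise. We write $\tau=3\gamma/\lambda_\star$ and note that
$$\lambda_\star^2/m\le e^\gamma,\qquad\text{and}\qquad \lambda_\star^2/m\le2\gamma\ \text{ if }\tau<1. \tag{9}$$
The first bound is Bernoulli's inequality applied to $(1+\lambda_\star/m)^{\lambda_\star}=e^\gamma$. The second holds because $\tau<1$ means $\ln(1+\lambda_\star/m)<1/3$, a range in which $x\le2\ln(1+x)$.

**Lemma 4 (Multiplicative errors).** Let $0<\lambda\le\lambda_\star$ and $u=\lambda/\lambda_\star$.

(i) There are random variables $0\le\zeta(a)\le\xi(a)$, $a\in\mathcal T$, with nonpositive pairwise covariances, such that
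$$1-0.55u\le\mathbb E\zeta(a)\le\mathbb E\xi(a)\le1,\qquad \operatorname{Var}\zeta(a)\le u^2e^{9\gamma}.$$

(ii) For $a\in\mathcal T$ and $z\ge0$,
$$\mathbb P\big(\hat r_{\lambda_\star}(a)<v(a)-\tau-z\big)\le e^{-\gamma-\lambda_\star z},$$
and this probability is zero if $\tau\ge1$. In particular, $\mathbb E(v(a)-\tau-\hat r_{\lambda_\star}(a))_+\le1/\lambda_\star$.

*Proof:* (i) Write $r=\bar r(a)$, $x=\lambda r/t$, and $Y_S(a)=\prod_{n\in S}Y_n(a)$ for $S\subseteq\{1,\dots,t\}$. Expanding the product gives
$$\xi(a)=e^{-\lambda r}\sum_S(\lambda/t)^{|S|}Y_S(a).$$
Let $\zeta(a)$ be the part of this sum with $|S|\le J=\lceil8\lambda_\star\rceil$.

Successive conditioning gives $\mathbb EY_S(a)=r^{|S|}$. Hence
$$\mathbb E\xi(a)=e^{-\lambda r}(1+x)^t\in\Big[1-\frac{\lambda^2}{2t},\,1\Big].$$
By (7) and (9), $\lambda^2/(2t)\le u^2e^{\gamma-h}/2\le u/2$. The discarded terms have mean at most
$$e^{-\lambda r}\sum_{l>J}\frac{(\lambda r)^l}{l!}\le\frac{\lambda^{J+1}}{(J+1)!}\le u\Big(\frac e8\Big)^{9}\le\frac u{20}.$$
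This proves the bounds on the means.

For $a\ne a'$, (3) shows that $\mathbb E[Y_S(a)Y_{S'}(a')]$ equals the product of the means if $S\cap S'=\emptyset$, and is zero otherwise. The covariances are therefore nonpositive.

For a single action, all factors are nonnegative, so successive conditioning gives
$$\operatorname{Cov}(Y_S(a),Y_{S'}(a))\le r^{|S\triangle S'|}(r/\varepsilon)^{|S\cap S'|}-r^{|S|+|S'|}.$$
The right-hand side is nonnegative. We may therefore multiply it by $(\lambda/t)^{|S|+|S'|}$ and sum over $|S|\le J$ and over *all* $S'$. This yields
$$\operatorname{Var}\zeta(a)\le e^{-2\lambda r}(1+x)^t\sum_{|S|\le J}x^{|S|}\big[(1+\lambda/m)^{|S|}-1\big].$$
The bracket is at most $|S|(\lambda/m)(1+\lambda/m)^{J-1}\le|S|(\lambda/m)e^{8\gamma}$. Also $\sum_S|S|x^{|S|}\le\lambda(1+x)^t$. By (9), the variance is thus at most $(\lambda^2/m)e^{8\gamma}\le u^2e^{9\gamma}$.

(ii) If $\tau\ge1$, the event is empty because $\hat r_{\lambda_\star}(a)\ge0$. Otherwise, take $\lambda=\lambda_\star$. The inequality $1/(1+y)\le1-y+y^2$ for $y\ge0$, together with (3) and (9), gives $\mathbb E[1/\xi(a)]\le e^{\lambda_\star^2/m}\le e^{2\gamma}$. Markov's inequality gives the tail bound, and integrating over $z$ gives the last claim. $\blacksquare$

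A policy in $\Pi_k$ may put substantial weight on a few actions, where no averaging takes place. By (5), their total weight is small enough to treat separately.

**Proposition 1 (Averaging under a fixed policy).** For every deterministic $\pi\in\Pi_k$ and $0<\lambda\le\lambda_\star$,
$$\mathbb E|\pi(\xi)-1|\le\frac{5k\lambda}{\lambda_\star},\qquad \mathbb E|\pi(\hat r_0-v)|\le\frac{5k}{\lambda_\star}.$$

*Proof:* Let $\mathcal H=\{a:\pi(a)>e^{h/2}\mu(a)\}$. Then $\mu(\mathcal H)\le e^{-h/2}$, so $\pi(\mathcal H)\le4k/h$ by (5). Outside $\mathcal T$, we have $\xi=1$.

For $a\in\mathcal T$, the bound $\mathbb E\xi(a)\le1$ and Lemma 4(ii) give
$$\mathbb E|\xi(a)-1|\le2\mathbb E(1-\xi(a))_+\le2\lambda\,\mathbb E(v(a)-\hat r_{\lambda_\star}(a))_+\le2u(3\gamma+1).$$
Hence $\mathcal T\cap\mathcal H$ contributes at most $(0.8k+2)u$.

On $\mathcal T\setminus\mathcal H$, we have $\pi(a)\le e^{-15\gamma}$. Decompose
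$$\xi-1=(\zeta-\mathbb E\zeta)+(\xi-\zeta)-(1-\mathbb E\zeta).$$
By Lemma 4(i), the three weighted sums have expected absolute values at most $ue^{-3\gamma}$, $0.55u$ and $0.55u$. The total is at most $5ku$.

The second inequality follows on dividing the first by $\lambda$, letting $\lambda\to0$ and applying Fatou's lemma. $\blacksquare$

**Theorem 1 (Estimation without the variance term).** Under (7), the estimator (8) satisfies
$$\mathbb E|\widehat V-V(v)|\lesssim\frac{k}{\Lambda(h)}.$$

*Proof:* By (4), $\lambda_\star\ge\Lambda(h)/30$. It therefore suffices to prove a bound of order $k/\lambda_\star$.

*Overestimation.* With $\lambda$ as in Lemma 3,
$$\widehat V\le F_\lambda(v)+\frac1\lambda\ln\mu_{\lambda v}(\xi)\le V(v)+\frac k{\lambda_\star}+\frac{|\mu_{\lambda v}(\xi)-1|}\lambda .$$
Proposition 1 gives $\mathbb E(\widehat V-V(v))_+\le6k/\lambda_\star$.

For underestimation, let $\pi^\star\in\Pi_k$ attain $V(v)$. We split the grid at $j_0=\lambda_\star^2/m$.

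*Underestimation for $j>j_0$.* Here $\lambda<\lambda_0=m/\lambda_\star$. For all these $j$ simultaneously,
$$F_\lambda(\hat r_\lambda)\ge\pi^\star(\hat r_\lambda)\ge\pi^\star(\hat r_{\lambda_0}).$$
Since $y-y^2/2\le\ln(1+y)\le y$, the difference $\hat r_0(a)-\hat r_{\lambda_0}(a)$ is nonnegative with mean at most $\lambda_0/(2m)=1/(2\lambda_\star)$. Proposition 1 then gives $\mathbb E(V(v)-\pi^\star(\hat r_{\lambda_0}))_+\le6k/\lambda_\star$.

*Underestimation for $j\le j_0$.* Fix such a $j$, so that $u=1/j$. We lower the rewards of the actions on which the Gibbs policy concentrates, by setting
$$\mathcal H=\{a:\mu_{\lambda v}(a)>e^{h/2}\mu(a)\},\qquad v'=v-\tau\mathbb 1_{\mathcal H},\qquad q=\mu_{\lambda v'}.$$
These objects are deterministic. Since $\mu(\mathcal H)\le e^{-h/2}$, (5) gives
$$F_\lambda(v')\ge\pi^\star(v')\ge V(v)-\frac{4k\tau}h=V(v)-\frac{0.4k}{\lambda_\star}. \tag{10}$$

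Let $\mathcal D=\{a\in\mathcal T:\hat r_{\lambda_\star}(a)<v(a)-\tau\}$. We have $\hat r_\lambda\ge v'$ on $\mathcal H\setminus\mathcal D$ and outside $\mathcal T$. Therefore
$$e^{\lambda(F_\lambda(\hat r_\lambda)-F_\lambda(v'))}=q\big(e^{\lambda(\hat r_\lambda-v')}\big)\ge1-0.55u-q(\mathcal D)+\sum_{a\in\mathcal T\setminus\mathcal H}q(a)\big(\zeta(a)-\mathbb E\zeta(a)\big). \tag{11}$$

On $\mathcal T\setminus\mathcal H$, we have $q(a)\le e^{\lambda\tau}\mu_{\lambda v}(a)\le e^{-12\gamma}$. By Lemma 4(i) and Chebyshev's inequality, the last sum is below $-u/10$ with probability at most $100e^{-3\gamma}$. By Lemma 4(ii) and Markov's inequality, $q(\mathcal D)>u/10$ has probability at most $10je^{-\gamma}$, and probability zero if $\tau\ge1$.

Let $\mathcal B$ be the union of these events over $j\le j_0$. By (9),
$$\mathbb P(\mathcal B)\le100e^{-2\gamma}+40\gamma^2e^{-\gamma}.$$
Outside $\mathcal B$, the right-hand side of (11) is at least $1-0.75u\ge e^{-2u}$. With (10), this gives $F_\lambda(\hat r_\lambda)\ge V(v)-(0.4k+2)/\lambda_\star$ for all $j\le j_0$.

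On $\mathcal B$, we use instead $F_\lambda(\hat r_\lambda)\ge\pi^\star(\hat r_{\lambda_\star})$. By Lemma 4(ii), the expected underestimation on this event is at most
$$\tau\,\mathbb P(\mathcal B)+\frac1{\lambda_\star}=\frac{3\gamma\,\mathbb P(\mathcal B)+1}{\lambda_\star}\lesssim\frac1{\lambda_\star}.\qquad\blacksquare$$

### C. The Minimax Rate for Every Prior

We group the actions by their rank under the prior. Let $s_j=2^j\ln(e+1/m)$ for $j\ge0$, and set
$$\mathcal A_0=\{a\in\mathcal A:a\le e^{s_0}\},\qquad \mathcal A_j=\{a\in\mathcal A:e^{s_j/2}<a\le e^{s_j}\}\quad(j\ge1).$$
For each nonempty block, define
$$b_j=\ln\frac1{\mu(\mathcal A_j)},\qquad w_j=\min\Big\{1,\sqrt{\frac{s_j}m}\Big\},\qquad L_j=w_j\Lambda(s_j).$$
Here $b_j$ is the relative entropy needed to move into the block, and $w_j$ is the accuracy to which all its rewards can be estimated. Considering $m\ge1$ and $m<1$ separately shows that $L_0\asymp1$. By (4), it follows that $L_j\gtrsim2^{j/2}$.

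**Theorem 2 (Minimax accuracy).** For every prior $\mu$ and all $k\ge1$, $t\ge1$ and $0<\varepsilon\le1/K$,
$$\delta^\star\asymp\rho:=\max_j\frac{k\,w_j}{k+b_j+L_j}.$$
The lower bound holds already for Bernoulli rewards and a fixed logging policy.

*Proof of the upper bound:* Let $j^\star$ be the first index $j\ge1$ with $L_j>k+b_j$. Call the blocks before it the *head*. If there is no such index, all blocks belong to the head.

On the head we use $\hat r^{\rm IS}$ clipped to $[0,1]$, denoted $\tilde r$. Let $\Delta$ equal $4w_j$ on each head block $\mathcal A_j$, and zero elsewhere. By (6), we have $|\tilde r-\bar r|\le\Delta$ on the head, except with probability at most $\sum_j2e^{-5s_j}<0.02$.

We claim that
$$\max_{\pi\in\Pi_k}\pi(\Delta)\lesssim\rho. \tag{12}$$
Every head block has $L_j\lesssim k+b_j$, and hence $w_j\lesssim\rho(1+b_j/k)$. For $j\ge1$, it also has $b_j\ge c2^{j/2}-k$. Apply Lemma 1 with $f=b_j/2$ on the head blocks and $f=0$ elsewhere. For $\pi\in\Pi_k$, we obtain
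$$\frac12\sum_{\rm head}\pi(\mathcal A_j)b_j\le k+\ln\Big(1+\sum_{\rm head}e^{-b_j/2}\Big)\le k+\ln\big(2+Ce^{k/2}\big)\lesssim k,$$
which proves (12). If all blocks belong to the head, the estimator $V(\tilde r)$ therefore suffices.

Otherwise, let $\mathcal T$ be the complement of the head and let $h=s_{j^\star}/2$. For $a\in\mathcal T$, we have $\mu(a)\le1/a\le e^{-h}$. Also $\varepsilon\le1/K\le e^{-h}$. By (4) and the choice of $j^\star$,
$$k/\lambda_\star\le60k/\Lambda(s_{j^\star})\le120\rho .$$
If $\lambda_\star<1$, then $\rho\ge1/120$ and a constant estimator suffices.

If $\lambda_\star\ge1$, we use (8) with the values $\tilde r$ on the head. The estimator is nondecreasing in these values. On the event above, it thus lies between the two estimators built from the deterministic vectors $v=\bar r\pm\Delta$. By Theorem 1 and Markov's inequality, each is within $C\rho$ of its target $V(\bar r\pm\Delta)$ with probability at least $0.9$. By (12), both targets are within $C\rho$ of $V_k$. The total failure probability is at most $0.22$. $\blacksquare$

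*Proof of the lower bound:* Fix a nonempty block and write $s,b,w,L$ for its parameters. The logging policy gives probability $\varepsilon$ to each action $a<K$, and the remainder to action $K$.

Let $N=\min\{\lfloor e^s\rfloor,K-1\}$ and $\omega=c_0w$, where $c_0$ is a small universal constant. Rewards are Bernoulli with means $1/2+\omega x_a$, where $x_a\in[-1,1]$ and $x_a=0$ for $a>N$.

*Poissonization.* We give the estimator a Poisson number of rounds with mean $10t$. It can use the first $t$ of them, except with probability less than $0.01$. For $a\le N$, the numbers of successes and failures are sufficient statistics. They are independent Poisson variables with means $5m(1\pm2\omega x_a)$. The likelihood ratios $\ell_x$ of one action with respect to $x=0$ satisfy
$$\mathbb E_0[\ell_x\ell_{x'}]=e^{\theta xx'},\qquad \theta=40m\omega^2. \tag{13}$$

*Reduction to testing.* We will construct two laws for $(x_a)$ whose data distributions are within total variation $0.1$. Under the first, all $x_a\le0$, so $V_k\le1/2$. Under the second, with probability at least $0.92$, the set $G=\{a:x_a=1\}$ satisfies
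$$\ln\frac1{\mu(G)}\lesssim1+b+L,\qquad\text{and}\qquad \mu\{a:x_a<0\}\le\frac14. \tag{14}$$

On the event (14), consider the policy $(1-p)\mu(\cdot\mid x\ge0)+p\,\mu(\cdot\mid G)$. By convexity, its relative entropy is at most $\ln(4/3)+p\ln(1/\mu(G))$. This is at most $k$ for $p=ck/(k+b+L)$, so $V_k\ge1/2+p\omega$.

An estimator with accuracy $\delta<p\omega/2$ would exceed $1/2+\delta$ with probability at most $0.26$ under the first law and at least $0.66$ under the second. This contradicts the total variation bound. Hence $\delta^\star\gtrsim kw/(k+b+L)$, and it remains to construct the two laws.

*Case 1: $j=0$ or $s<40$.* Here $me^sw^2\lesssim1$. Take $x_a=0$ under the first law and $x_a=1$ under the second, for all $a\le N$. By (13), the $\chi^2$-divergence is $e^{N\theta}-1$, which is below $0.01$ for small $c_0$. Since $\mathcal A_j\subseteq G\cup\{K\}$ and $\mu(K)\le\mu(1)$, we have $\mu(G)\ge e^{-b}/2$. Thus (14) holds.

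*Case 2: $j\ge1$ and $s\ge40$.* Let $d=\lceil\min\{\Lambda(s),s/10\}\rceil-1$. By (4), $d\le L$.

If $d\ge1$, Lagrange interpolation gives $P(1)=\sum_{i=0}^d\alpha_iP(-i/d)$ for every polynomial $P$ of degree at most $d$, where
$$\alpha_i=\prod_{l\neq i}\frac{d+l}{l-i},\qquad \sum_i|\alpha_i|\le\sum_i\frac{(2d)^d}{i!\,(d-i)!}\le(4e)^d .$$
Let $\sigma=\delta_1-\sum_i\alpha_i\delta_{-i/d}$, where $\delta_x$ is the point mass at $x$. If $d=0$, let $\sigma=\delta_1-\delta_0$.

The positive and negative parts $\sigma_\pm$ have equal mass. Put $\kappa=(4e)^{-d}/100$ and $\eta=\kappa\sigma_-(\mathbb R)\le0.01$. Under the two laws, draw $x_1,\dots,x_N$ independently from
$$\nu_0=(1-\eta)\delta_0+\kappa\sigma_-\qquad\text{and}\qquad\nu_1=(1-\eta)\delta_0+\kappa\sigma_+,$$
respectively. These distributions share their first $d$ moments. The first is supported on $[-1,0]$, and the second has mass $\kappa$ at $1$.

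Since $\nu_0(\{0\})\ge0.99$, (13) bounds the $\chi^2$-divergence between the two mixtures for one action by
$$\frac1{0.99}\sum_{l>d}\frac{\theta^l}{l!}\Big(\kappa\int x^l\,d\sigma\Big)^2\le10^{-3}\sum_{l>d}\frac{\theta^l}{l!}.$$
When $\theta\le d+1$, the last sum is at most $(e\theta/(d+1))^{d+1}$. For small $c_0$, this is at most $e^{-s}$, for the following reasons.

- If $d+1\ge s/10$, then $\theta\le40c_0^2s$ gives $e\theta/(d+1)\le e^{-10}$.
- Otherwise $\Lambda(s)\le d+1<s/10$, which forces $\Lambda(s)\ge m$. Then $\theta\le40c_0^2m$ gives $e\theta/(d+1)\le(1+\Lambda(s)/m)^{-1}$.

Over $N\le e^s$ independent actions, the $\chi^2$-divergence is at most $e^{0.001}-1$. The total variation is therefore below $0.1$.

Finally, we check (14) under the second law. Its second part fails with probability at most $0.04$, by Markov's inequality.

For its first part, let $n=\lfloor e^{s/2}\rfloor\le N$, and set $\mu'(a)=\min\{\mu(a),\mu(n)\}$ for $a\le N$. The total mass $M$ of $\mu'$ is at least $n\mu(n)$. It is also at least $e^{-b}$, because action $n$ compensates for the possible omission of action $K$. Since $\kappa\ge e^{-s/4}/100$, Chebyshev's inequality gives
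$$\mathbb P\big(\mu'(G)<\kappa M/2\big)\le\frac4{\kappa n}\le800e^{-s/4}<0.04 .$$
Outside this event, $\ln(1/\mu(G))\le b+d\ln(4e)+\ln200$, as required. $\blacksquare$

The formula simplifies in two important cases.

**Corollary 1 (Explicit rates).**

(i) If $\mu$ is uniform and $1\le k\le\ln K$, then $\delta^\star\asymp\min\{1,k/\Lambda(\ln K)\}$, which is the rate (2).

(ii) If $m\ge\ln K$, then for every prior and every $k\ge1$,
$$\delta^\star\asymp\frac1{\sqrt m}\,\max_{a\le K}\frac{k\sqrt{\ln(ea)}}{k+\ln(1/\mu(a))}.$$

*Proof:* (i) The upper bound is Theorem 1 with $h=\ln K$, and is trivial if $\lambda_\star<1$.

For the lower bound, one of the last two nonempty blocks has mass at least $1/4$. It satisfies $s_j\ge h/2$, and either $s_j\le2h$ or $j=0$. In both cases, its term in $\rho$ is at least $c\min\{w_j,k/\Lambda(h)\}$. By (4) and $k\le h$, we have $w_j\gtrsim\min\{1,k/\Lambda(h)\}$.

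(ii) Every nonempty block has $s_j\lesssim m$, so $w_j\asymp\sqrt{s_j/m}$ and $L_j\asymp s_j$. Throughout the block, $\ln(ea)\asymp s_j$. Its first action satisfies
$$\max\{b_j,\ln a\}\le\ln(1/\mu(a))\le b_j+s_j,$$
and hence $k+\ln(1/\mu(a))\asymp k+b_j+L_j$. $\blacksquare$

**Example 1 (Four priors).** For $1\le k\le\ln K\le m$, part (ii) gives the rates below. The PAC-Bayes rate is optimal over this whole range only for the third prior.

| Prior | Order of $\delta^\star$ |
|---|---|
| uniform | $k/\sqrt{m\ln K}$ |
| $\mu(a)\propto1/a$ | $k/\sqrt{m(k+\ln\ln K)}$ |
| $\mu(a)\propto1/a^2$ | $\sqrt{k/m}$ |
| $\mu(a)\propto2^{-a}$ | $\sqrt{\ln(ek)/m}$ |

**Example 2 (Fewer rounds than actions).** Let the prior and the logging policy be uniform. Then $\Lambda(\ln K)=x$ exactly when $t=xK/(K^{1/x}-1)$. Fix $k$ and let $K\to\infty$. By part (i), a small fixed accuracy $\delta$ takes $K^{1-\Theta(\delta/k)}$ rounds, and $\delta^\star\to0$ if and only if $t\ge K^{1-o(1)}$. The bound (1) needs order $kK/\delta^2$ rounds for the same accuracy.

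### D. Matching the Value of the Trust Region

We now turn from estimating $V_k$ to attaining it. The Gibbs policy of the smoothed estimate is the learning rule of [7], [8]. The guarantee proved there has the form (1), and gives $\sqrt{k/m}$ once $\lambda$ is tuned to $k$. For flat priors, a single choice of $\lambda$ improves on this guarantee whenever $k$ is small compared with the entropy of the prior.

**Theorem 3 (One parameter for all radii).**

(i) Let $h=\ln(1/\mu(1))$, $\lambda_\star=\Lambda(h/30)$, and
$$\hat\pi(a)\propto\mu(a)\prod_{n=1}^t\Big(1+\frac{\lambda_\star Y_n(a)}t\Big).$$
Then $\mathbb E(V_k-\mathcal R(\hat\pi))_+\lesssim k/\Lambda(h)$ for every $k\ge1$.

(ii) Let the prior and the logging policy be uniform, with $K$ larger than a universal constant, and let $1\le k\le s\le\ln K$. For every learning rule whose output $\hat\pi$ lies in $\Pi_s$, there are Bernoulli rewards such that
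$$V_k-\mathbb E\mathcal R(\hat\pi)\gtrsim\min\{1,k/\Lambda(s)\}.$$

*Proof:* (i) The claim is trivial if $\lambda_\star<1$. Otherwise, take $\mathcal T=\mathcal A$ and $\lambda=\lambda_\star$. Jensen's inequality gives
$$e^{-\lambda\mathcal R(\hat\pi)}\le\hat\pi(e^{-\lambda\bar r})=\frac{\mu(\xi)}{\mu(e^{\lambda\hat r_\lambda})}.$$
Hence
$$\mathcal R(\hat\pi)\ge F_\lambda(\hat r_\lambda)-\frac{k+\ln\mu(\xi)}{\lambda}\ge\widehat V-\frac{k+\mu(\xi)}{\lambda}.$$
Since $\mathbb E\mu(\xi)\le1$, the claim follows from Theorem 1.

(ii) Set $\omega=10^{-3}\min\{1,k/\Lambda(s)\}$ and $\kappa=e^{-k/2}$. Put each action in a set $G$ independently with probability $\kappa$. Actions in $G$ have mean $1/2+\omega$, and the others have mean $1/2$.

Since $K\kappa\ge\sqrt K$, we have $\mu(G)\ge e^{-k}$ with probability at least $0.99$ for large $K$. Thus $\mathbb EV_k\ge1/2+0.99\omega$.

We Poissonize as before, letting the rule output $\mu$ if fewer than $t$ rounds arrive. Let $\ell(a)$ be the likelihood ratio of $a\in G$ against $a\notin G$. Put $y=s/\Lambda(s)$ and $p=y/(4\omega)\ge1$. Under the mixture,
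$$\mathbb E\ell(a)^p\le\mathbb E_0\ell(a)^{2p}=\exp\big(5m[(1+2\omega)^{2p}+(1-2\omega)^{2p}-2]\big)\le e^{10m(\cosh y-1)}\le e^{5s}.$$
The last step uses $\cosh y-1\le y(e^y-1)/2$ and $m(e^y-1)=\Lambda(s)$.

By Markov's inequality, the set $E=\{a:\ell(a)^p>e^{25s}\}$ has $\mu(E)\le10e^{-20s}\le e^{-17s}$ with probability at least $0.9$. In that case, (5) gives $\hat\pi(E)\le0.1$. Hence $\mathbb E\hat\pi(E)\le0.2$.

For $a\notin E$, the posterior probability of $a\in G$ is at most
$$\kappa\max\{1,\ell(a)\}\le\kappa e^{25s/p}\le e^{-0.4k}<0.68.$$
Therefore $\mathbb E\hat\pi(G)\le0.88$ in the Poisson model, and $\mathbb E\hat\pi(G)\le0.89$ in the original one. The average of $V_k-\mathcal R(\hat\pi)$ over $G$ and the log is then at least $0.1\omega$, so some choice of $G$ proves the claim. $\blacksquare$

Under the uniform prior, $\Pi_{\ln K}$ contains every policy. Taking $s=\ln K$ therefore shows that part (i) is minimax optimal for this prior.

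Taking $s=k$ shows that a rule confined to the trust region loses at least order $\min\{1,\sqrt{k/m}\}$. The same lower bound applies to the expected largest error of any method that evaluates all policies in $\Pi_k$, since maximizing its estimates gives such a rule. The PAC-Bayes rate is thus the correct one for evaluating the whole region, although the region's value can be estimated and matched faster.

## IV. Conclusion

We determined, up to universal constants and for every prior, how accurately an adaptively collected log reveals the best reward in a relative entropy trust region. For flat priors, the usual trade-off in $\lambda$ disappears below a threshold that depends on the prior and not on the radius. This gives faster rates both for estimating the value and for matching it. We did not optimize the constants. Radii $k<1$ and contextual bandits are not covered by our results and are left for future work.
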